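\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Aff}{\operatorname{Aff}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Consistency and optimal rates of the maximum likelihood estimator in seasonal hidden Markov models with unknown period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract} Touron (2018) proved that the maximum likelihood estimator (MLE) is strongly consistent in seasonal hidden Markov models whose period is a known integer. We prove strong consistency when the period is an unknown real number, or when several unknown periods are superposed. We need no lower bound on the transition probabilities or emission densities of the model, and the true emission distributions only have to be distinct. In smooth models, the MLE estimates the frequencies at the rate $n^{-3/2}$ and the other parameters at the rate $n^{-1/2}$, with sub-Gaussian tails. It also attains the minimax rate, with no logarithmic factor, when the period grows with $n$ and when the seasonal pattern is an unknown smooth function. The proofs rest on two finite-sample inequalities that hold for hidden Markov models with arbitrary time dependence.

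\section{Introduction}

In a hidden Markov model (HMM), observations $(Y_t)$ are driven by an unobserved Markov chain $(X_t)$ with $K$ states. Given the chain, the observations are independent, and $Y_t$ follows the \emph{emission distribution} of the state $X_t$. When nothing depends on time, the theory of the MLE is classical. Consistency goes back to Baum and Petrie (1966) and Leroux (1992), with a very general version in Douc et al.\ (2011), and asymptotic normality was proved by Bickel et al.\ (1998). Touron (2018) introduced \emph{seasonal} hidden Markov models (SHMM), in which transitions and emissions have period $T$, and proved that the MLE is strongly consistent. The proof groups the observations into blocks of length $T$, which form a homogeneous HMM.

\paragraph{Motivation} That theorem has several limitations.
\begin{itemize}
\item The period must be a known integer. However, a year is not a whole number of days, tides combine incommensurate cycles, and the period of a biological rhythm has to be estimated. In these cases there is no homogeneous block model.
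\item The block model has $K^T$ states, so it gives no useful information when $T$ is large. In the rainfall study of Touron (2018), $T=365$ and only $66$ cycles are observed.
\item All transition probabilities in the model must be bounded away from zero, all emission densities must be positive, and the true ones must be linearly independent.
\item No rate is given, and the seasonal pattern must lie in a fixed finite-dimensional family.
\end{itemize}

\paragraph{Our contribution} We remove these limitations. Our main result, Theorem \ref{cons}, is the strong consistency of the joint MLE of the frequencies and of the other parameters. It contains Theorem 2 of Touron (2018). Theorem \ref{rate} gives the optimal rates $n^{-3/2}$ and $n^{-1/2}$. Corollary \ref{np} gives the minimax mean squared errors $T/n$ for a long period and $n^{-2\beta/(2\beta+1)}$ for a $\beta$-smooth pattern of unknown frequency. The tools are a bound on the Hellinger affinity of two arbitrary inhomogeneous HMM (Theorem \ref{aff}) and a uniform bound on likelihood ratios (Theorem \ref{lr}). Neither uses stationarity or the forgetting properties of the filter.

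For a fixed known integer period, one can weaken the positivity assumptions and obtain asymptotic normality by applying the homogeneous theory to blocks. Beyond that case, consistency is known for a vanishing inhomogeneity (Diehn et al., 2019), for polynomial trends (Leh\'ericy and Touron, 2021), and for transitions that depend on past observations (Ailliot and P\`ene, 2015). The closest finite-sample result is that of Leh\'ericy (2021). It allows misspecification, which we do not, but it concerns stationary data, bounds the transition probabilities from below and loses powers of $\log n$. Pham et al.\ (2026) obtain rates from independent trajectories of fixed length. The rate $n^{-3/2}$ is classical for sinusoidal regression (Hannan, 1973) and is known for observed diffusions (H\"opfner and Kutoyants, 2011). We know of no earlier consistency theorem for the MLE of an HMM with unknown real period.

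We borrow several ideas. Douc et al.\ (2011) base consistency on the exponential separation of laws. Lemma \ref{dual} adapts a dimension argument of Alexandrovich et al.\ (2016). Lemma \ref{local} is a form of the spectral method (Chang, 1996; Mossel and Roch, 2006; Hsu et al., 2012), and related inversion inequalities for homogeneous HMM are in De Castro et al.\ (2016) and Moss and Rousseau (2022). The covering arguments follow Wald (1949), Le Cam (1973) and Birg\'e (1983). Theorem \ref{lr} is the analogue for HMM of the inequality of Wong and Shen (1995) for independent data.

\paragraph{Outline} Section \ref{s2} describes the model, proves a quantitative form of identifiability and deduces consistency. Section \ref{s3} establishes the rates and applies them to three models.

\section{Consistency result}\label{s2}

\subsection{Model description}

Let $\mathsf X=\{1,\dots,K\}$ with $K\ge2$, and let $\mu$ be a $\sigma$-finite measure on a Polish space $\mathsf Y$. A \emph{schedule} is a sequence $\Phi=(\Phi_t)_{t\in\Z}$, where $\Phi_t=(f_{1,t},\dots,f_{K,t},Q(t))$ lists the emission densities at time $t$ and the transition matrix from $X_t$ to $X_{t+1}$. We regard $\Phi_t$ as a list of $2K$ probability densities, the last $K$ being the rows of $Q(t)$. It belongs to the Banach space $\mathbb B=L^1(\mu)^K\times\R^{K\times K}$, whose norm $\|\cdot\|$ is the largest of the $2K$ $L^1$ norms. For permutations $\sigma,\sigma'$ of $\mathsf X$, the relabelled list is
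$$\Phi_t[\sigma,\sigma']=\big((f_{\sigma(k),t})_k,\ (Q_{\sigma(k)\sigma'(l)}(t))_{k,l}\big).$$
When $X_1$ has distribution $\pi$, the likelihood is
$$L_{n,\pi}(\Phi)=\sum_{x\in\mathsf X^n}\pi_{x_1}\prod_{t=1}^nf_{x_t,t}(Y_t)\prod_{t=1}^{n-1}Q_{x_tx_{t+1}}(t).$$
We put $L_n(\Phi)=\max_\pi L_{n,\pi}(\Phi)$. If $\pi$ is uniform, then $L_n\le KL_{n,\pi}$.

The data are generated by a schedule $\Phi^*$ and an arbitrary initial distribution $\pi^*$. We write $\PP^*$, $\E^*$ and $L_n^*=L_{n,\pi^*}(\Phi^*)$ accordingly. An MLE $\hat\Phi$ is a measurable maximizer, over a model containing $\Phi^*$, either of $L_n$ or of $L_{n,\pi}$ for a fixed $\pi$ with positive entries. In both cases
\begin{equation}\label{mle}
L_n(\hat\Phi)\ge\kappa L_n^*,\qquad\text{with }\kappa=1\text{ or }\kappa=\min_k\pi_k .
\end{equation}

\paragraph{Loss function} Fix an integer $r\ge1$. The \emph{window} of $t$ is $I_t=\{t-K+1-r,\dots,t+K\}$, of length $\ell=2K+r$. For $\gamma>0$, we call $t$ \emph{$\gamma$-regular} if, for every $s\in I_t$:
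\begin{itemize}
\item $Q^*(s)$ is invertible, and the rows of its inverse have $\ell^1$ norm at most $1/\gamma$;
\item $\|f^*_{k,s}-f^*_{l,s}\|_1\ge\gamma$ for $k\ne l$;
\item all entries of $Q^*(s)\cdots Q^*(s+r-1)$ are at least $\gamma$.
\end{itemize}
Let $\mathcal T_{n,\gamma}$ be the set of $\gamma$-regular times $t$ with $I_t\subset\{1,\dots,n\}$. The loss is defined by
$$D_{n,\gamma}(\Phi)^2=\min_{(\sigma_t)}\sum_{t\in\mathcal T_{n,\gamma}}\big\|\Phi_t[\sigma_t,\sigma_{t+1}]-\Phi_t^*\big\|^2,$$
the minimum being over all sequences of permutations. If every time is $\gamma$-regular, only $\ell-1$ boundary times are left out. The loss increases as $\gamma$ decreases, and it is unchanged if $\Phi^*$ is relabelled. Since relabelling is an isometry,
\begin{equation}\label{tri}
|D_{n,\gamma}(\Phi)-D_{n,\gamma}(\Phi')|\le\Big(\sum_{t=1}^n\|\Phi_t-\Phi'_t\|^2\Big)^{1/2}.
\end{equation}

\paragraph{Parametric framework} Let $\T=(\R/\Z)^p$, where $p$ is the number of superposed cycles. We write $|\cdot|$ for the maximum norm and for the induced distance to $0$ in $\T$. The parameter $\lambda=(\omega,\theta)$ ranges over a compact set $\Lambda\subset\T\times\R^q$, whose projection on $\R^q$ is $\Theta$. Each $\theta\in\Theta$ defines a \emph{seasonal profile}
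$$\Psi^\theta(s)=\big(f_1^\theta(s,\cdot),\dots,f_K^\theta(s,\cdot),Q^\theta(s)\big),\qquad s\in\T,$$
and the schedule of $\lambda$ is $\Phi^\lambda_t=\Psi^\theta(t\omega)$. When $p=1$, the period is $1/\omega$. We write $L_n(\lambda)$ and $D_{n,\gamma}(\lambda)$ for the corresponding quantities. The true parameter is $\lambda^*=(\omega^*,\theta^*)\in\Lambda$, and
$$\Lambda^*=\big\{\lambda\in\Lambda:\ \text{there are permutations }(\sigma_t)\text{ with }\Phi_t^\lambda[\sigma_t,\sigma_{t+1}]=\Phi^*_t\text{ for all }t\in\Z\big\}.$$
Each element of $\Lambda^*$, with a suitable initial distribution, gives the true law of the observations. Hence no estimator can do better than approach $\Lambda^*$.

\subsection{Identifiability}

The Hellinger affinity of two densities is $\Aff(P,P')=\int\sqrt{PP'}$. In this paragraph, $\Phi^*$ and $\Phi$ are arbitrary schedules, and all constants depend only on $(K,r,\gamma)$.

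\begin{theo}\label{aff}
There is $c_1>0$ such that, for all $n$, $\Phi^*$, $\Phi$, $\pi^*$ and $\pi$,
$$\Aff\big(L_{n,\pi}(\Phi),L_n^*\big)\le\exp\big(-c_1D_{n,\gamma}(\Phi)^2\big).$$
\end{theo}

We first work in a single window. In the next two lemmas, $t$ is $\gamma$-regular and the chains start at time $\min I_t$ from arbitrary distributions. For a bounded function $g$, let $N_s(g)$ be the diagonal matrix with entries $\int gf_{k,s}\,d\mu$, and define $N^*_s(g)$ likewise.

\begin{lem}\label{dual}
Let $s\in\{t,t+1\}$. There are functions $\varphi_1,\dots,\varphi_K$ of $(Y_{s-K+1},\dots,Y_{s-1})$ and $\psi_1,\dots,\psi_K$ of $(Y_{s+1},\dots,Y_{s+K-1})$, all bounded by a constant $C$, such that
$$\E^*[\varphi_i\mathbf 1_{X_s=k}]=\mathbf 1_{i=k},\qquad \E^*[\psi_j\mid X_s=k]=\mathbf 1_{j=k}.$$
\end{lem}

\begin{proof}
For $u\in I_t$, let $\mathcal G_u$ consist of the constant $1$ and the indicators $g_{kl}$ of the sets $\{f^*_{k,u}>f^*_{l,u}\}$, $k\neq l$. The $k$-th diagonal entry of $N_u^*(g_{kl})$ exceeds the $l$-th by at least $\gamma/2$. Hence the matrices $N^*_u(g)$, $g\in\mathcal G_u$, generate the algebra of all diagonal matrices. Let $V$ be a proper subspace of $\R^K$ containing a vector with positive entries. Then $V$ is not stable under this algebra, so the span of the spaces $N^*_u(g)V$, $g\in\mathcal G_u$, strictly contains $V$.

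Take for $\varphi$ and $\psi$ products of functions $g_u(Y_u)$ with $g_u\in\mathcal G_u$. The row vector $(\E^*[\varphi\mathbf 1_{X_s=k}])_k$ and the column vector $(\E^*[\psi\mid X_s=k])_k$ are
\begin{gather*}
w\,N^*_{s-K+1}(g_{s-K+1})Q^*(s-K+1)\cdots N^*_{s-1}(g_{s-1})Q^*(s-1),\\
Q^*(s)N^*_{s+1}(g_{s+1})\cdots Q^*(s+K-2)N^*_{s+K-1}(g_{s+K-1})\,\mathbf 1 .
\end{gather*}
Here $w$ is the law of $X_{s-K+1}$, whose entries are at least $\gamma$. Build these vectors one time step after another, starting from $w$ or from $\mathbf 1$. Multiplication by an invertible stochastic matrix, on either side, preserves dimensions and maps positive vectors to positive vectors. So each step increases the dimension of the span until it reaches $K$. After $K-1$ steps, both families span $\R^K$.

This argument only uses the following constraints. The vector $w$ is a probability vector with entries at least $\gamma$. The $Q^*(u)$ are stochastic, with inverses bounded by $1/\gamma$. The diagonal matrices include the identity, have entries in $[0,1]$ and satisfy the separation inequalities above. These constraints define a compact set, on which the $K$-th singular value of each family is continuous and positive. Therefore the canonical basis vectors are combinations of the members of each family with bounded coefficients.
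\end{proof}

For each $s$, let $\sigma_s$ be a permutation minimizing $\max_k\|f_{\sigma(k),s}-f^*_{k,s}\|_1$, and let $e_t=\|\Phi_t[\sigma_t,\sigma_{t+1}]-\Phi_t^*\|$.

\begin{lem}\label{local}
Let $\varepsilon$ be the $L^1$ distance between the laws of $(Y_u)_{u\in I_t}$ under $\Phi$ and under $\Phi^*$. Then $e_t\le C\varepsilon$.
\end{lem}

\begin{proof}
As $e_t\le2$, we may assume that $\varepsilon$ is smaller than a suitable constant. Fix $s\in\{t,t+1\}$. With expectations taken under $\Phi$, put
$$A_{ik}=\E[\varphi_i\mathbf 1_{X_s=k}],\qquad B_{kj}=\E[\psi_j\mid X_s=k],$$
the latter being computed from the chain started at $X_s=k$. Both matrices are bounded. The past, the present and the future are independent given $X_s$. Comparing the two expectations of $\varphi_i\,g(Y_s)\,\psi_j$ thus gives
$$AN_s(g)B=N_s^*(g)+O(\varepsilon),\qquad\text{uniformly over }|g|\le1.$$
For $g=1$ we get $AB=I+O(\varepsilon)$. Hence $|\det A|\ge c>0$ and $B^{-1}=(AB)^{-1}A=A+O(\varepsilon)$. It follows that $AN_s(g)=N_s^*(g)A+O(\varepsilon)$. Reading the entry $(i,k)$ and maximizing over $g$, we obtain
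\begin{equation}\label{key}
|A_{ik}|\,\|f_{k,s}-f^*_{i,s}\|_1=O(\varepsilon).
\end{equation}
Expanding $\det A$, we find a permutation $\sigma$ such that all $|A_{i\sigma(i)}|$ are bounded below by a positive constant. By \eqref{key}, $\|f_{\sigma(i),s}-f^*_{i,s}\|_1=O(\varepsilon)<\gamma/2$ for all $i$. Since the true densities are $\gamma$-separated, $\sigma=\sigma_s$.

Relabel the states of $\Phi$ so that $\sigma_t$ and $\sigma_{t+1}$ are the identity. For $k\ne i$ we have $\|f_{k,s}-f^*_{i,s}\|_1\ge\gamma/2$, so $A_{ik}=O(\varepsilon)$. Moreover, $\sum_kA_{ik}=\E\varphi_i=1+O(\varepsilon)$. Thus $A=I+O(\varepsilon)$ and $B=I+O(\varepsilon)$, at both times $t$ and $t+1$.

Finally, take $\varphi_i$ at time $t$ and $\psi_j$ at time $t+1$, with the corresponding matrices $A$ and $B$. The expectation of $\varphi_i\psi_j$ is $(AQ(t)B)_{ij}$ under $\Phi$ and $Q^*_{ij}(t)$ under $\Phi^*$. Hence $Q(t)=Q^*(t)+O(\varepsilon)$.
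\end{proof}

\begin{proof}[Proof of Theorem \ref{aff}]
Two densities at $L^1$ distance $\varepsilon$ have affinity at most $\sqrt{1-\varepsilon^2/4}\le e^{-\varepsilon^2/8}$. By Lemma \ref{local}, the two laws on a regular window $I_t$ have affinity at most $e^{-ce_t^2}$, whatever the initial distributions.

Choose a residue class modulo $\ell$ whose intersection $\mathcal S$ with $\mathcal T_{n,\gamma}$ satisfies $\sum_{t\in\mathcal S}e_t^2\ge D_{n,\gamma}(\Phi)^2/\ell$. The windows $I_t$, $t\in\mathcal S$, are disjoint. Together with the gaps between them, they cut $\{1,\dots,n\}$ into consecutive blocks. Factor both likelihoods into conditional densities of each block given the earlier observations. Each factor is the density of the HMM on that block, started from some distribution. Now integrate the blocks from the last to the first. A window $I_t$ contributes a factor at most $e^{-ce_t^2}$, and a gap a factor at most $1$. The theorem follows with $c_1=c/\ell$.
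\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Nothing is assumed about $\Phi$. Its transition matrices may be singular or reducible, and its emission densities may coincide.
\item If the two laws are equal, then $D_{n,\gamma}(\Phi)=0$. We thus recover identifiability up to time-dependent relabelling, with distinct emissions in place of linearly independent ones.
\end{itemize}

\subsection{Consistency}

We return to the parametric framework and use the following assumptions.
\begin{itemize}
\item[(H1)] For every $t\in\Z$, $Q^*(t)$ is invertible and the $K$ true emission distributions are distinct.
\item[(H2)] For some $r\ge1$ and every $t\in\Z$, the entries of $Q^*(t)\cdots Q^*(t+r-1)$ are positive.
\item[(H3)] The maps $(\theta,s)\mapsto Q^\theta(s)$ and $(\theta,s)\mapsto f_k^\theta(s,y)$ are continuous on $\Theta\times\T$, for all $k$ and $y$.
\item[(H4)] Let $F_t=\sup_{\lambda\in\Lambda}\max_kf^\lambda_{k,t}$ and $g_t=\sum_kf^*_{k,t}$. There is an integrable random variable $V\ge0$ such that, for all $t\ge1$, $k\in\mathsf X$ and $x\ge0$,
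$$\int\mathbf 1\{F_t>e^xg_t\}\,f^*_{k,t}\,d\mu\le\PP(V>x).$$
\end{itemize}
No uniformity in $t$ is required in (H1) and (H2). By Scheff\'e's lemma, (H3) makes $(\theta,s)\mapsto\Psi^\theta(s)$ continuous in $\mathbb B$.

\begin{theo}\label{cons}
Assume (H1)--(H4). Let $\hat\lambda_n$ be an MLE, or more generally any estimator such that $\liminf n^{-1}\log(L_n(\hat\lambda_n)/L_n^*)\ge0$ almost surely. Then, $\PP^*$-almost surely,
$$\operatorname{dist}(\hat\lambda_n,\Lambda^*)\longrightarrow0 .$$
\end{theo}

The loss is a sum over time, whereas a tiny change in $\omega$ eventually shifts the phase by a large amount. To get around this, we look at the times when the true and the fitted phases both return close to $0$. In what follows, $n$ may run through any infinite set of integers.

\begin{lem}\label{rec}
Assume (H1)--(H3). Let $\lambda_n=(\omega_n,\theta_n)\in\Lambda$ and $\rho_n>0$ satisfy $D_{n,\gamma}(\lambda_n)=o(\rho_n\sqrt n)$ for every $\gamma>0$. Let $\tau_n\in[0,n/2]$ be integers with $\tau_n\omega^*\to0$. Then there are integers $t_n=o(n)$ and permutations $\sigma_{n,j}$ such that $t_n\omega^*\to0$, $t_n\omega_n\to0$ and, with $u_n=\tau_n+t_n$,
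$$\big\|\Phi^{\lambda_n}_{u_n+j}[\sigma_{n,j},\sigma_{n,j+1}]-\Phi^*_{u_n+j}\big\|=o(\rho_n)\qquad\text{for every }j\in\Z .$$
In particular, if $D_{n,\gamma}(\lambda_n)=o(\sqrt n)$ for every $\gamma$, then all limit points of $(\lambda_n)$ belong to $\Lambda^*$.
\end{lem}

\begin{proof}
Fix an integer $J\ge1$. By (H1), (H2) and continuity, there are $\gamma>0$ and $0<\eta\le1/(4J)$ such that $t+j$ is $\gamma$-regular whenever $|t\omega^*|\le2\eta$ and $|j|\le J$. Cut $\T\times\T$ into $N=\lceil1/\eta\rceil^{2p}$ cubes of side at most $\eta$. One cube contains $(t\omega^*,t\omega_n)$ for at least $\eta n/N$ integers $t\in[0,\eta n]$. Subtracting the smallest of these integers shows that
$$\mathcal B_n=\{0\le t\le\eta n:\ |t\omega^*|\le\eta,\ |t\omega_n|\le\eta\}$$
has at least $\eta n/N$ elements. For large $n$, all but a bounded number of them satisfy $\tau_n+t+j\in\mathcal T_{n,\gamma}$ for all $|j|\le J$.

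Use the permutations that achieve $D_{n,\gamma}(\lambda_n)$, and add up the squared errors at the times $\tau_n+t+j$ over these $t$ and $j$. The total is at most $(2J+1)D_{n,\gamma}(\lambda_n)^2=o(n\rho_n^2)$. So for large $n$ there is $t\in\mathcal B_n$ whose $2J+1$ errors are all at most $\rho_n/J$. Letting $J$ tend to infinity slowly enough with $n$ proves the first claim.

For the second, take $\rho_n=1$ and $\tau_n=0$, and suppose that $\lambda_n\to(\omega,\theta)$. By diagonal extraction, we may assume that each sequence $(\sigma_{n,j})_n$ is eventually equal to some $\sigma_j$. As $(t_n+j)\omega_n\to j\omega$ and $(t_n+j)\omega^*\to j\omega^*$, we get $\Psi^\theta(j\omega)[\sigma_j,\sigma_{j+1}]=\Phi_j^*$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
We show that, for all $\gamma,\varepsilon>0$, almost surely,
\begin{equation}\label{sep}
\limsup_{n\to\infty}\frac1n\log\sup_{\lambda:\,D_{n,\gamma}(\lambda)\ge\varepsilon\sqrt n}\frac{L_n(\lambda)}{L_n^*}<0 .
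\end{equation}
Applied to rational $\gamma$ and $\varepsilon$, this gives $D_{n,\gamma}(\hat\lambda_n)=o(\sqrt n)$ for every $\gamma$, and Lemma \ref{rec} concludes. Put $b=c_1\varepsilon^2/4$ and fix $0<\eta<\min(\varepsilon/4,b/3)$.

We first truncate the densities. Choose $M\ge1$ with $\E(V-\log M)^+\le\eta$, and let $W_t=\max\{1,F_t(Y_t)/(Mg_t(Y_t))\}$. Given the hidden chain, the variables $\log W_t$ are independent and stochastically dominated by $(V-\log M)^+$. By coupling and the strong law of large numbers,
\begin{equation}\label{lln}
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\log W_t\le\eta\qquad\text{a.s.}
\end{equation}
Moreover, $f^\lambda_{k,t}(Y_t)\le W_t\min(f^\lambda_{k,t},Mg_t)(Y_t)$ for all $\lambda$ and $k$.

Next we discretize. Let $o_\delta(y)$ be the supremum of $|f^\theta_k(s,y)-f^{\theta'}_k(s',y)|$ over all $k$ and all pairs with $|\theta-\theta'|\le\delta$ and $|s-s'|\le\delta$. By uniform continuity, $o_\delta(y)$ decreases to $0$ with $\delta$. The functions
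$$s\longmapsto\int\min\Big(o_\delta,\ M\sum_kf_k^{\theta^*}(s,\cdot)\Big)\,d\mu$$
are continuous on $\T$ and decrease to $0$ by dominated convergence. By Dini's theorem, we can fix $\delta$ so that they are at most $\eta$ everywhere. We also take $\delta$ so small that the entries of $Q^\theta(s)$ differ by at most $\eta/K$ on the same pairs.

Partition $\{\lambda:D_{n,\gamma}(\lambda)\ge\varepsilon\sqrt n\}$ into $O(n^p)$ cells of diameter at most $\delta$ in $\theta$ and $\delta/n$ in $\omega$. Pick $\lambda_0$ in a cell. For $\lambda$ in that cell and $1\le t\le n$,
$$\min(f^\lambda_{k,t},Mg_t)\le f^{\lambda_0}_{k,t}+\min(o_\delta,Mg_t),\qquad Q^\lambda_{kl}(t)\le Q^{\lambda_0}_{kl}(t)+\eta/K .$$
The right-hand sides have total mass between $1$ and $1+\eta$. Normalizing them defines a schedule $\bar\Phi$ with $\|\bar\Phi_t-\Phi_t^{\lambda_0}\|\le2\eta$. By \eqref{tri}, $D_{n,\gamma}(\bar\Phi)\ge\varepsilon\sqrt n/2$. With $\pi$ uniform, we have on the whole cell
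$$L_n(\lambda)\le K(1+\eta)^{2n}\,L_{n,\pi}(\bar\Phi)\prod_{t=1}^nW_t .$$
By Markov's inequality and Theorem \ref{aff},
$$\PP^*\big(L_{n,\pi}(\bar\Phi)\ge e^{-bn}L_n^*\big)\le e^{bn/2}\Aff\big(L_{n,\pi}(\bar\Phi),L_n^*\big)\le e^{-bn/2}.$$
These probabilities are summable over all cells and all $n$. By the Borel--Cantelli lemma and \eqref{lln}, the left-hand side of \eqref{sep} is at most $3\eta-b<0$.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Theorem 2 of Touron (2018) is the case $\Lambda=\{1/T\}\times\Theta$, the profile being interpolated linearly between the phases $t/T$. The assumptions made there give (H1), (H2) with $r=1$, and (H3). They also make $\log(d_t/c_t)$ integrable under each $f^*_{k,t}$, where $c_t=\inf_\theta\sum_kf^\theta_{k,t}$ and $d_t=\sup_\theta\sum_kf^\theta_{k,t}$. Since $F_t/g_t\le d_t/c_t$ and $t$ matters only modulo $T$, (H4) follows. The set $\Lambda^*$ then consists of the relabellings of the true parameter.
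\item That theorem allows any $\pi$ in the likelihood, and this is covered too. If the entries of $Q^*(1)$ are at least $\alpha>0$ and the $f^*_{k,1}$ are positive, then for every $\pi$ and $n\ge2$,
$$L_{n,\pi}(\Phi^*)\ge\alpha\,\frac{\min_kf^*_{k,1}(Y_1)}{\max_kf^*_{k,1}(Y_1)}\,L^*_n .$$
\item No arithmetic condition is imposed on $\omega^*$.
\end{itemize}

\section{Rates of convergence}\label{s3}

\subsection{A likelihood ratio inequality}

In this paragraph the schedules are again arbitrary. We fix $n$ and $\gamma$, and write $D=D_{n,\gamma}$. Enumerate as $(p_j)$ the $2Kn$ densities that make up $\Phi_1,\dots,\Phi_n$. A \emph{bracket} is a pair of arrays of measurable functions $0\le p_j^-\le p_j^+$. It contains $\Phi$ if $p_j^-\le p_j\le p_j^+$ for all $j$, and its \emph{size} is
$$\Big(\sum_j\big\|(p_j^+)^{1/2}-(p_j^-)^{1/2}\big\|_2^2\Big)^{1/2}.$$
For a family $\M$ of schedules, let $H(u,\M)$ be the logarithm of the least number of brackets of size at most $u$ that cover $\M$ (zero if $\M$ is empty). Let $\M(z)=\{\Phi\in\M:D(\Phi)\le z\}$.

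\begin{theo}\label{lr}
There are constants $c_0,c>0$ and $C\ge1$, depending only on $(K,r,\gamma)$, with the following property. Let $\M$ be a countable family of schedules, and let $x>0$ satisfy
\begin{equation}\label{ent}
\int_0^z\sqrt{H(u,\M(z))}\,du\le c_0z^2\qquad\text{for all }z\ge x .
\end{equation}
Then
$$\PP^*\Big(\sup_{\Phi\in\M,\ D(\Phi)\ge x}L_n(\Phi)\ge e^{-cx^2}L_n^*\Big)\le Ce^{-cx^2}.$$
\end{theo}

Countability can be dropped when $L_n$ depends continuously on a parameter in a separable metric space: apply the theorem to a countable dense subset of $\{D\ge x\}$. By \eqref{mle}, an MLE over $\M$ then satisfies, under \eqref{ent},
\begin{equation}\label{dev}
\PP^*\big(D(\hat\Phi)\ge x\big)\le(C/\kappa)\,e^{-cx^2}.
\end{equation}

The proof uses the following representation. Draw $X_1$ from $\pi$ and, independently, one variable $Z_j$ from each density $p_j$. This gives, for every time and every state, a potential observation and a potential next state. Reading off those attached to the current state produces the HMM. Thus $(Y_1,\dots,Y_n)$ is a fixed function of independent variables. By the subadditivity of the squared Hellinger distance, a first consequence is
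\begin{equation}\label{tv}
\|L_{n,\pi}(\Phi)-L_{n,\pi}(\Phi')\|_1\le2\Big(\sum_j\big\|p_j^{1/2}-(p_j')^{1/2}\big\|_2^2\Big)^{1/2}.
\end{equation}

We also need two results on empirical processes. Let the $Z_j$ be finitely many independent variables in Polish spaces. Let $\mathcal W$ be a countable family of arrays $(w_j)$ of measurable functions with values in $[-1,1]$, such that $\sum_j\E w_j(Z_j)^2\le v^2$. Suppose that, for each $u>0$, $\mathcal W$ is covered by at most $e^{H(u)}$ brackets $[w^-,w^+]$ with values in $[-1,1]$ and $\sum_j\E(w_j^+-w_j^-)^2(Z_j)\le u^2$, where $H$ is nonincreasing. Then $S=\sup_{\mathcal W}\sum_j(w_j(Z_j)-\E w_j(Z_j))$ satisfies, with a universal constant $C$,
\begin{equation}\label{emp}
\E S\le C\Big(\int_0^v\sqrt{H(u)}\,du+H(v)\Big),\qquad\log\E e^{4S}\le C(\E S+v^2).
\end{equation}
The first bound is Theorem 6.8 of Massart (2007), applied to the variables $(j,Z_j)$. The second is Theorem 1.1(a) of Klein and Rio (2005), applied to $S/2$.

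\begin{lem}\label{brack}
Let $\mathcal N$ be a nonempty countable family of schedules contained in a bracket $[p^-,p^+]$ of size at most $v$, and let $\mathcal E=\int_0^v\sqrt{H(u,\mathcal N)}\,du$. Let $\bar\Phi$ have components $\bar p_j=p_j^+/\int p_j^+$, and let $R=\sup_{\Phi\in\mathcal N}L_{n,\pi}(\Phi)/L_{n,\pi}(\bar\Phi)$. Then $|D(\Phi)-D(\bar\Phi)|\le4v$ for $\Phi\in\mathcal N$ and, with a universal constant $C$,
$$\int R^2\,L_{n,\pi}(\bar\Phi)\,d\mu^{\otimes n}\le\exp\big(C(v^2+\mathcal E+\mathcal E^2/v^2)\big).$$
\end{lem}

\begin{proof}
Let $h_j=\|(p_j^+)^{1/2}-(p_j^-)^{1/2}\|_2$, so that $\sum_jh_j^2\le v^2$ and $1\le(\int p_j^+)^{1/2}\le1+h_j$. For $\Phi\in\mathcal N$ we get $\|p_j^{1/2}-\bar p_j^{1/2}\|_2\le2h_j$, hence $\|p_j-\bar p_j\|_1\le4h_j$. The first claim follows from \eqref{tri}.

Now draw the $Z_j$ from the densities $\bar p_j$, and put $w_j=(p_j/\bar p_j)^{1/2}(Z_j)$. Then
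$$0\le w_j\le1+h_j,\qquad\E w_j\le1,\qquad\E(w_j-1)^2\le4h_j^2 .$$
By the representation above, $L_{n,\pi}(\Phi)/L_{n,\pi}(\bar\Phi)$ is the conditional expectation of $\prod_jw_j^2$ given $(Y_1,\dots,Y_n)$. Jensen's inequality gives $\E R^2\le\E\sup_{\mathcal N}\prod_jw_j^4$.

If $h_j>1$, we use $w_j^4\le e^{4h_j^2}$. If $h_j\le1$, we use $w_j^4\le e^{4(w_j-1)}\le e^{4(w_j-\E w_j)}$. Therefore
$$\E R^2\le e^{4v^2}\,\E e^{4S},\qquad S=\sup_{\mathcal N}\sum_{j:\,h_j\le1}(w_j-\E w_j).$$
For these indices, $w_j-1\in[-1,1]$ and $\sum_j\E(w_j-1)^2\le(2v)^2$. A bracket of size $u$ for $\mathcal N$ yields a bracket of size at most $u$ for $(w_j)$: divide by $\bar p_j$, take square roots and truncate at $2$. We conclude by \eqref{emp} with $2v$ in place of $v$. Indeed, by monotonicity, $\int_0^{2v}\sqrt H\le2\mathcal E$ and $H(2v)\le\mathcal E^2/v^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lr}]
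We may assume $x\ge1$, by enlarging $C$. Let $\pi$ be uniform, and let $c_0=a^2$, where $a\le1/16$ is chosen below. For $z\ge2x$, consider the shell $\mathcal S_z=\{\Phi\in\M:z/2\le D(\Phi)\le z\}$. By \eqref{ent} and monotonicity, $H(az,\M(z))\le a^2z^2$. So $\mathcal S_z$ is a union of at most $e^{a^2z^2}$ nonempty sets $\mathcal N$, each contained in a bracket of size at most $v=az$, and each with $\mathcal E\le a^2z^2$.

Fix such a set, and let $\bar L=L_{n,\pi}(\bar\Phi)$. Lemma \ref{brack} gives $D(\bar\Phi)\ge z/4$ and $\int R^2\bar L\le e^{3Ca^2z^2}$. Note that $L_{n,\pi}(\Phi)$ vanishes wherever $\bar L$ does. Applying the Cauchy--Schwarz inequality twice, and then Theorem \ref{aff}, we obtain
\begin{align*}
\E^*\Big[\sup_{\mathcal N}\big(L_{n,\pi}(\Phi)/L_n^*\big)^{1/2}\Big]=\int(L_n^*\bar LR)^{1/2}
&\le\Aff(\bar L,L_n^*)^{1/2}\Big(\int(L_n^*\bar L)^{1/2}R\Big)^{1/2}\\
&\le\Aff(\bar L,L_n^*)^{1/2}\Big(\int R^2\bar L\Big)^{1/4}\le e^{-c_1z^2/32+Ca^2z^2}.
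\end{align*}
Choose $a$ so that $(C+1)a^2\le c_1/64$. Summing over the sets $\mathcal N$, and then over $z=2^ix$ with $i\ge1$, gives
$$\E^*\Big[\sup_{D(\Phi)\ge x}\big(L_n(\Phi)/L_n^*\big)^{1/2}\Big]\le\sqrt K\sum_{i\ge1}e^{-c_14^ix^2/64}\le C'e^{-c_1x^2/16}.$$
Markov's inequality yields the theorem with $c=c_1/24$.
\end{proof}

\subsection{Estimation of the period}

In the parametric framework, we add a smoothness assumption and a first-order identifiability assumption.
\begin{itemize}
\item[(H5)] The maps $(\theta,s)\mapsto Q^\theta_{kl}(s)^{1/2}$ are Lipschitz. There is a finite function $G\in L^2(\mu)$ such that, for all $k$ and $y$, the map $(\theta,s)\mapsto f^\theta_k(s,y)^{1/2}$ is Lipschitz with constant $G(y)$.
\item[(H6)] The map $(\theta,s)\mapsto\Psi^\theta(s)\in\mathbb B$ has a $C^1$ extension to a neighbourhood of $\Theta\times\T$. For each $(\omega^\circ,\theta^\circ)\in\Lambda^*$, the two linear maps
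$$h\longmapsto\big(\partial_\theta\Psi^{\theta^\circ}(t\omega^\circ)h\big)_{t\in\Z},\qquad v\longmapsto\big(\partial_s\Psi^{\theta^\circ}(t\omega^\circ)v\big)_{t\in\Z}$$
are injective.
\end{itemize}
Note that (H5) implies (H3). We measure the error of $\lambda=(\omega,\theta)$ by
$$\Delta_n(\lambda)=\inf_{(\omega^\circ,\theta^\circ)\in\Lambda^*}\big(|\theta-\theta^\circ|+n|\omega-\omega^\circ|\big).$$

\begin{theo}\label{rate}
Assume (H1), (H2), (H5) and (H6). Then $\Lambda^*$ is finite, and there are $c,C>0$ such that an MLE satisfies
$$\PP^*\big(\sqrt n\,\Delta_n(\hat\lambda_n)\ge x\big)\le Ce^{-cx^2}\qquad\text{for all }n\ge1\text{ and }0\le x\le\sqrt n .$$
In particular, if $\Lambda^*=\{\lambda^*\}$, then $\hat\theta_n-\theta^*=O_{\PP}(n^{-1/2})$ and $\hat\omega_n-\omega^*=O_{\PP}(n^{-3/2})$.
\end{theo}

\begin{lem}\label{low}
Under these assumptions, $\Lambda^*$ is finite, and there are $\gamma,c_2>0$ such that, for all large $n$ and all $\lambda\in\Lambda$,
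$$D_{n,\gamma}(\lambda)\ge c_2\sqrt n\,\min(1,\Delta_n(\lambda)).$$
\end{lem}

\begin{proof}
We claim that there is no sequence $\lambda_n\to\lambda^\circ\in\Lambda^*$, with $\lambda_n\ne\lambda^\circ$, such that
\begin{equation}\label{bad}
D_{n,\gamma}(\lambda_n)=o\big(\sqrt n\min(1,\rho_n)\big)\ \text{ for every }\gamma,\qquad\text{where }\rho_n=|\theta_n-\theta^\circ|+n|\omega_n-\omega^\circ| .
\end{equation}
The lemma follows from this claim. If $\Lambda^*$ were infinite, it would contain a convergent sequence of distinct points, with limit in $\Lambda^*$ by Lemma \ref{rec}. The loss vanishes along this sequence, so \eqref{bad} would hold. If the inequality were false, we could find $n_i\to\infty$ and parameters outside $\Lambda^*$ violating it with $\gamma=c_2=1/i$. By monotonicity in $\gamma$ and Lemma \ref{rec}, a subsequence would converge to a point of $\Lambda^*$ and satisfy \eqref{bad}, because $\Delta_n(\lambda_n)\le\rho_n$.

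Suppose then that \eqref{bad} holds. Relabelling $\Phi^*$ changes neither the loss nor the assumptions, so we may take $\lambda^\circ=\lambda^*$. Write $\Psi^*=\Psi^{\theta^*}$, and let $\delta_n=\omega_n-\omega^*$, viewed as a vector of $\R^p$ tending to $0$. For each $\eta>0$, the set $\{t:|t\omega^*|<\eta\}$ has bounded gaps. Hence, given any $x_n\to\infty$, there are integers $\tau_n\le x_n$ with $\tau_n/x_n\to1$ and $\tau_n\omega^*\to0$.

We first show that $n|\delta_n|\to0$. Otherwise $n|\delta_n|\ge a_0>0$ along a subsequence. By (H6), there is $J$ such that $v\mapsto(\partial_s\Psi^*(j\omega^*)v)_{|j|\le J}$ is already injective. By (H1) and continuity, we can therefore fix $a\in(0,a_0/2)$ so small that every $b\in\R^p$ with $|b|=a$ has two properties:
\begin{itemize}
\item $\Psi^*(b+j\omega^*)\neq\Psi^*(j\omega^*)$ for some $|j|\le J$;
\item for $|j|\le J+1$, no permutation other than the identity can map the emission densities of $\Psi^*(b+j\omega^*)$ onto those of $\Psi^*(j\omega^*)$.
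\end{itemize}
Choose $\tau_n$ as above with $x_n=a/|\delta_n|\le n/2$. Along a further subsequence, $\tau_n\delta_n\to b$ with $|b|=a$. Apply Lemma \ref{rec} with the constant $1$ in place of $\rho_n$. We have $(u_n+j)\omega^*\to j\omega^*$ and
$$(u_n+j)\omega_n=\tau_n\omega^*+\tau_n\delta_n+t_n\omega_n+j\omega_n\longrightarrow b+j\omega^*.$$
After diagonal extraction, $\Psi^*(b+j\omega^*)[\sigma_j,\sigma_{j+1}]=\Psi^*(j\omega^*)$ for all $j$. This contradicts the two properties.

Thus $\rho_n\to0$. Along a subsequence, $(\theta_n-\theta^*,n\delta_n)/\rho_n\to(h,v)$ with $|h|+|v|=1$. Let $\alpha\in\{0,1/2\}$, and apply Lemma \ref{rec} with $\rho_n$ and with $\tau_n/n\to\alpha$. Both $\Phi^{\lambda_n}_{u_n+j}$ and $\Phi^*_{u_n+j}$ tend to $\Phi^*_j$. By (H1), each $\sigma_{n,j}$ is then the identity for large $n$. Since $\Psi$ is $C^1$ and $u_n/n\to\alpha$,
$$0=\lim_{n}\frac{\Phi^{\lambda_n}_{u_n+j}-\Phi^*_{u_n+j}}{\rho_n}=\partial_\theta\Psi^{\theta^*}(j\omega^*)h+\alpha\,\partial_s\Psi^{\theta^*}(j\omega^*)v\qquad\text{for all }j\in\Z .$$
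By (H6), the choice $\alpha=0$ gives $h=0$, and then $\alpha=1/2$ gives $v=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Take $\gamma$ and $c_2$ from Lemma \ref{low}. We may assume that $n$ is large, by enlarging $C$. Let $\M=\{\Phi^\lambda:\lambda\in\Lambda\}$, and use the coordinates $(\theta,n\omega)$. By (H5), a set of diameter $\delta$ in these coordinates lies in a bracket of size at most $C\delta\sqrt n$. Indeed, pick one of its points and replace each square root $f^{1/2}$ by $(f^{1/2}\pm C\delta G)^+$, and similarly for the transitions.

Let $z\ge1$ and $0<u\le z$. If $z<c_2\sqrt n$, Lemma \ref{low} places $\M(z)$ in $|\Lambda^*|$ balls of radius $z/(c_2\sqrt n)$. Hence $H(u,\M(z))\le C\log(Cz/u)$. If $z\ge c_2\sqrt n$, we cover all of $\Lambda$, whose diameter is $O(n)$, and we use $n^{3/2}\le Cz^3$. In both cases $H(u,\M(z))\le C\log(Cz^3/u)$, so
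$$\int_0^z\sqrt{H(u,\M(z))}\,du\le Cz\sqrt{\log(Cz)} .$$
Therefore \eqref{ent} holds for all $x$ above a constant that does not depend on $n$. By \eqref{dev}, $\PP^*(D_{n,\gamma}(\hat\lambda_n)\ge x)\le Ce^{-cx^2}$ for all $x\ge0$, after enlarging $C$. Finally, if $x\le\sqrt n$, the event $\sqrt n\Delta_n(\hat\lambda_n)\ge x$ implies $D_{n,\gamma}(\hat\lambda_n)\ge c_2x$.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Both rates are optimal when $\lambda^*$ is an interior point of $\Lambda$. By \eqref{tv} and (H5), the laws under $\lambda$ and $\lambda^*$ are within $L^1$ distance $C(n^{1/2}|\theta-\theta^*|+n^{3/2}|\omega-\omega^*|)$. So no test can detect a change of smaller order in either parameter.
\item By the Borel--Cantelli lemma, $\Delta_n(\hat\lambda_n)=O(\sqrt{\log n/n})$ almost surely. In particular, the fitted phase $t\hat\omega_n$ is accurate uniformly over $t\le n$.
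\end{itemize}

\subsection{Applications}

We now take $p=1$.

\subsubsection{Gaussian emissions with unknown period}

Let the emission distributions be $\mathcal N(m_k(s),v_k)$, and let $Q_{kl}(s)\propto\exp P_{kl}(s)$ with $P_{kK}=0$. The $m_k$ and $P_{kl}$ are trigonometric polynomials of degree at most $d\geq1$. The vector $\theta$ of coefficients and positive variances ranges over a compact set, and $\omega$ ranges over a compact subset of $(0,1/(2d))$. Assume that the true variances are distinct, that every $Q^*(t)$ is invertible, and that the true profile is not constant.

Then (H1), (H2), (H3) and (H5) hold. So does (H4), because $\log(F_t/g_t)(y)\le C(1+y^2)$. Let us check (H6). A directional derivative of $\Psi$ vanishes if and only if the corresponding derivatives of all the $m_k$, $v_k$ and $P_{kl}$ vanish. The phases $0,\omega^\circ,\dots,2d\omega^\circ$ are distinct, and a nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros. Hence the first map in (H6) is injective, and the second one is injective unless $\Psi^{\theta^\circ}$ is constant. In that case, the distinct variances would force the permutations $\sigma_t$ to be all equal. The true schedule, and hence the true profile, would be constant, which is excluded.

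Thus Theorems \ref{cons} and \ref{rate} apply. This covers the example simulated in Touron (2018), with the period now unknown. There $K=2$, the variances are $1$ and $0.25$, and the matrices are invertible because $P^*_{11}(s)-P^*_{21}(s)=2+1.3\cos2\pi s-0.2\sin2\pi s>0$.

\subsubsection{Long periods and nonparametric profiles}

Let $\Xi\subset\R^q$ be compact and convex. Let $\xi\mapsto\Gamma(\xi)$ map $\Xi$ to lists of $K$ emission densities and a transition matrix. We assume that the square roots are Lipschitz in $\xi$ in the sense of (H5), and that $\|\Gamma(\xi)-\Gamma(\xi')\|\ge c|\xi-\xi'|$. We consider two models.
\begin{itemize}
\item[(a)] $\Phi_t=\Gamma(\xi_t)$, where $(\xi_t)$ is any $T$-periodic sequence in $\Xi$. The integer $T$ is known and may depend on $n$.
\item[(b)] $\Phi_t=\Gamma(\xi(t\omega))$, where $\omega\in\T$ is unknown and $\xi:\T\to\Xi$ is an unknown function. Its H\"older norm of order $\beta>1/2$ is at most a given $R_0>\sup_{\Xi}|\cdot|$.
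\end{itemize}
Put $\varepsilon_n^2=T/n$ in case (a) and $\varepsilon_n^2=n^{-2\beta/(2\beta+1)}$ in case (b).

\begin{cor}\label{np}
Suppose that $\Phi^*$ belongs to the model and that all times are $\gamma$-regular. An MLE satisfies
$$\PP^*\big(D_{n,\gamma}(\hat\Phi)\ge x\big)\le Ce^{-cx^2}\quad\text{for }x\ge C\sqrt n\,\varepsilon_n,\qquad\text{and hence}\qquad\E^*\big[D_{n,\gamma}(\hat\Phi)^2/n\big]\le C'\varepsilon_n^2 .$$
The constants do not depend on $n$, $T$, $\pi^*$ or $\Phi^*$.

Conversely, suppose that $\Xi$ has an interior point $\xi_0$ such that all times are $2\gamma$-regular for the constant schedule $\Gamma(\xi_0)$. Let $n$ be large, with $T\le n/8$ in case (a). Then every estimator $\tilde\Phi$ has $\E^*[D_{n,\gamma}(\tilde\Phi)^2/n]\ge c\,\varepsilon_n^2$ for some $\Phi^*$ as above.
\end{cor}

\begin{proof}
As before, schedules whose values of $\xi$ differ by at most $\delta$ at all times $t\le n$ lie in a bracket of size $C\delta\sqrt n$. By \eqref{dev}, the upper bounds reduce to checking \eqref{ent}.

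In case (a), if $n<2\ell+4T$, then $D_{n,\gamma}\le2\sqrt n\le C\sqrt T$ and there is nothing to prove. Otherwise $\mathcal T_{n,\gamma}$ contains at least $n/(2T)$ disjoint cycles $\{iT+1,\dots,iT+T\}$. For $\Phi\in\M(z)$, the squared errors sum to at most $2z^2T/n$ on one of these cycles. Sort the elements of $\M(z)$ into $(K!)^{T+1}$ classes, according to the permutations used on such a cycle. By periodicity, two elements of the same class satisfy $\sum_{t=1}^T|\xi_t-\xi_t'|^2\le Cz^2T/n$. A Euclidean ball of radius $Cz\sqrt{T/n}$ in $\R^{qT}$ meets at most $(C'z/u)^{qT}$ cubes of a grid of side $u/(C\sqrt n)$, for $u\le z$. This follows by comparing volumes, as the unit ball of $\R^N$ has volume at most $(C/\sqrt N)^N$. Hence $H(u,\M(z))\le CT\log(Cz/u)$. The entropy integral is at most $Cz\sqrt T$, and \eqref{ent} holds for $x\ge C\sqrt T$.

In case (b), for $\delta\le1$ the H\"older ball is covered by $\exp(C\delta^{-1/\beta})$ sets of uniform diameter $\delta$ (Kolmogorov and Tikhomirov, 1959). Since $\beta>1/2$, changing $\omega$ by $\delta^2/n$ changes $\xi(t\omega)$ by at most $C\delta$ for $t\le n$. Thus $H(u,\M)\le C(\sqrt n/u)^{1/\beta}+C\log(2n)$. The entropy integral is at most
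$$Cn^{1/(4\beta)}z^{1-1/(2\beta)}+Cz\sqrt{\log(2n)},$$
and \eqref{ent} holds for $x\ge Cn^{1/(4\beta+2)}$.

For the lower bound in case (a), fix a unit vector $e$. For $b\in\{0,1\}^T$, extended periodically, let $\xi_t=\xi_0+ab_te$, where $a=c\sqrt{T/n}$ and $c$ is small. All times are $\gamma$-regular for these schedules. By \eqref{tv}, the laws attached to neighbouring vertices are within $L^1$ distance $1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator of $b$ has expected Hamming error at least $T/4$ at some vertex.

No nontrivial pair of permutations fixes $\Gamma(\xi_0)$, since its emissions are distinct and its matrix is invertible. For small $c$, the loss between two vertices is therefore achieved without relabelling. Its square is at least $c'a^2n/T$ times their Hamming distance. The loss is a pseudo-distance between schedules, so replacing $\tilde\Phi$ by the nearest vertex at most doubles it. The maximal risk $\E^*[D_{n,\gamma}(\tilde\Phi)^2]$ is thus at least a constant times $a^2n=c^2T$.

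In case (b), take $T=\lfloor n^{1/(2\beta+1)}\rfloor$ and $\omega=1/T$. Then $a\le cT^{-\beta}$. Placing smooth bumps of height $a$ and width $1/T$ at the phases $t/T$ realizes the same schedules within the H\"older ball, and the same bound follows.
\end{proof}

In case (a), the MLE is therefore consistent in mean square as soon as the number $n/T$ of observed cycles tends to infinity, however slowly. In case (b), ignorance of the period does not affect the minimax rate.

\section{Conclusion}

The MLE in a seasonal hidden Markov model remains strongly consistent when the periods are unknown real numbers and the model is not bounded away from zero. It converges at the optimal rate for the frequencies, for finite-dimensional parameters, for long periods and for smooth profiles. The underlying inequalities, Theorems \ref{aff} and \ref{lr}, do not use periodicity and apply to any time dependence.

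We have not derived the limit distribution of the estimator. We have also assumed that the model is well specified and that $K$ is known. Finally, our constants come in part from compactness arguments, and their dependence on $K$ and $\gamma$ remains to be determined.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ailliot, P. and P\`ene, F. (2015). Consistency of the maximum likelihood estimate for non-homogeneous Markov-switching models. \emph{ESAIM Probab. Stat.} 19.

Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika} 103.

Baum, L. E. and Petrie, T. (1966). Statistical inference for probabilistic functions of finite state Markov chains. \emph{Ann. Math. Statist.} 37.

Bickel, P. J., Ritov, Y. and Ryd\'en, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26.

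Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.} 137.

De Castro, Y., Gassiat, \'E. and Lacour, C. (2016). Minimax adaptive estimation of nonparametric hidden Markov models. \emph{J. Mach. Learn. Res.} 17.

Diehn, M., Munk, A. and Rudolf, D. (2019). Maximum likelihood estimation in hidden Markov models with inhomogeneous noise. \emph{ESAIM Probab. Stat.} 23.

Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 39.

Hannan, E. J. (1973). The estimation of frequency. \emph{J. Appl. Probab.} 10.

H\"opfner, R. and Kutoyants, Y. A. (2011). On frequency estimation of periodic ergodic diffusion process. arXiv:1108.5314.

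Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.} 78.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

Leh\'ericy, L. (2021). Nonasymptotic control of the MLE for misspecified nonparametric hidden Markov models. \emph{Electron. J. Stat.} 15.

Leh\'ericy, L. and Touron, A. (2021). Consistency of the maximum likelihood estimator in hidden Markov models with trends. arXiv:2112.08731.

Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models. \emph{Stochastic Process. Appl.} 40.

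Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics 1896, Springer.

Moss, D. and Rousseau, J. (2022). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. arXiv:2203.06081.

Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.} 16.

Pham, T., Le, D., Rinaldo, A. and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.

Touron, A. (2018). Consistency of the maximum likelihood estimator in seasonal hidden Markov models. arXiv:1802.08161.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23.

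}
\end{document}
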